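\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{abstract}
We study the maximal probability $P^*$ with which a centralized policy can keep
all $N$ subsystems of a discrete-time stochastic network in their safe sets for
$T$ steps. We assume compact convex safe sets, convex one-step reachability
relations (as for linear subsystems with convex input sets), independent
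additive log-concave noise, and a quadratic incremental dissipativity
condition. On interconnection graphs of subexponential growth we construct, for
every $\varepsilon>0$, a distributed policy that keeps all subsystems within
$\varepsilon$ of their safe sets with probability \emph{at least} $P^*$. Its
inputs stay within $O(\varepsilon)$ of the input sets, and inside them if no
stabilizing feedback is needed. The policy is assembled from finite Markov
decision processes whose size per time step, like its communication radius, is
independent of $N$, $T$ and the noise. Synthesis takes $O(NT)$ local operations,
with a constant exponential in a block size that depends on $\varepsilon$. For
isotropic Gaussian noise, Lipschitz dynamics, full-dimensional safe sets and no
stabilizing feedback, we remove the margin: for any $\eta>0$, the original
specification is met with probability at least $(P^*)^{1+\eta}$, at a cost that
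now depends on the noise level. Finally, we show that among classes of graphs of
bounded degree, subexponential growth is necessary for the first result.
\end{abstract}

\title[From Dissipativity Theory to Near-Optimal Safety Synthesis]
{From Dissipativity Theory to Near-Optimal Safety Synthesis in Linear Time for
Convex Stochastic Networks of Subexponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Finite abstractions of stochastic networks are built in order to synthesize
policies. The basic synthesis problem is \emph{joint safety}: maximize the
probability that every subsystem is in its safe set at every step. Dynamic
programming solves it in principle \cite{APLS08}, but gridding the state set
costs time exponential in the number $N$ of subsystems. The same obstacle
appears in recent work on joint chance constraints \cite{Sch26}.

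Lavaei, Soudjani and Zamani \cite{LSZ17} showed that finite Markov decision
processes (MDPs) can be constructed one subsystem at a time, under a
dissipativity condition that can hold regardless of $N$. Other compositional or
factored constructions are given in \cite{SAM15,Sah26,Naz26}. The composed MDP
still has exponentially many states. In the case study of \cite{LSZ17}, the
policies are therefore designed room by room, and their joint safety probability
is not compared with the optimum. Compositional controller synthesis is among
the open problems listed in the survey \cite{LSAZ22}.

Several lines of work address parts of this problem. Assume--guarantee methods
\cite{MGW18,LNZ21} treat the neighbors of a subsystem as adversaries. They are
sound, but can fail when safety requires cooperation. Distributed invariance
policies for a prescribed communication graph are computed in \cite{SB17}. Local
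policies are known to be nearly as good as centralized ones for unconstrained
linear-quadratic regulation on graphs of subexponential growth
\cite{Shi22,ZM26}; constraints are left to future work in
\cite[Remark~3.11]{Shi22}. Locality is also used for additive rewards in
networked MDPs \cite{QWL22}. Joint safety differs from these objectives because
one violation anywhere is a failure. A small loss per subsystem and per step is
of little use when it is incurred $NT$ times.

In this paper we show that, for convex networks with log-concave noise, no
probability has to be lost. We cover the network by overlapping blocks $\Lambda$
of bounded size, with weights $\theta_\Lambda$. For each block we solve a finite
MDP in which the neighbors of the block \emph{cooperate} with it. If $V^\Lambda$
is the value of this MDP and $P^*$ is the centralized optimum, then
\begin{equation}\label{eq:intro}
P^*\;\le\;\prod_\Lambda (V^\Lambda)^{\theta_\Lambda}\;\le\;P_\varepsilon(\rho).
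\end{equation}
Here $\rho$ is an explicit distributed policy, and $P_\varepsilon(\rho)$ is the
probability that it keeps all subsystems within $\varepsilon$ of their safe sets
(Theorem~\ref{thm:main}). Its inputs may exceed the input sets by
$O(\varepsilon)$ if a stabilizing feedback is used. The horizon may be infinite,
and the noise may be degenerate. Under the quadratic form of the dissipativity
condition of \cite{LSZ17}, and on graphs of subexponential growth, every
$\varepsilon>0$ is reached with blocks and grids that do not depend on $N$ or
$T$. This gives synthesis in linear time (Corollary~\ref{cor:linear}).

The main idea is to change the way in which the abstraction shares the noise of
the concrete system. In \cite{LSZ17} both receive the same sample. Here each
subsystem belongs to several blocks, and it \emph{splits} the observed sample
into virtual samples, one per block, whose weighted average is the observed one.
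It chooses the split that is best for the product in \eqref{eq:intro}. The
Pr\'ekopa--Leindler inequality makes this product a submartingale, while
dissipativity keeps the concrete state close to the average of the block states.

We prove two further results. For isotropic Gaussian noise, under the additional
hypotheses of Theorem~\ref{thm:gauss}, the margin can be removed, and the
probability of failure is then within a factor $1+\eta$ of the least possible.
In the other direction, every class of graphs of bounded degree and exponential
growth carries dissipative linear networks on which policies with bounded
communication radius fail (Theorem~\ref{thm:converse}). The results are
theoretical: the size of each MDP is exponential in the size of its block, which
on a ring is of order $1/\varepsilon$.

Several ingredients are known. Averaging solutions of overlapping relaxed
subproblems is a technique for distributed linear programming \cite{FKMS07}. Our
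covers come from the random partitions of \cite{CKR05}. Log-concavity has been
used to prove convexity of stochastic reachable sets \cite{VO21}. The inequality
behind the upper bound is due to Finner \cite{Fin92}. The one behind the lower
bound is a version, for coordinate subspaces and log-concave measures, of
Barthe's reverse Brascamp--Lieb inequality \cite{Bar98}, and we obtain it by the
usual induction on coordinates. To our knowledge, its use as a distributed
refinement rule and the resulting bound \eqref{eq:intro} are new.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Preliminaries}
A probability measure on $\R^n$ is \emph{log-concave} if it has a log-concave
density with respect to Lebesgue measure on some affine subspace. Examples are
Gaussian measures, possibly degenerate, uniform measures on compact convex sets,
and point masses. We use two classical inequalities. All functions in them are
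bounded, nonnegative and Borel.

\begin{theorem}[Finner \cite{Fin92}]\label{thm:finner}
Let $\xi_1,\dots,\xi_N$ be independent. Let a family of sets
$\Lambda\subseteq\{1,\dots,N\}$ carry weights $\theta_\Lambda>0$ with
$\sum_{\Lambda\ni i}\theta_\Lambda=1$ for every $i$. Then, with
$\xi_\Lambda=(\xi_i)_{i\in\Lambda}$,
\[
\E\prod_\Lambda\phi_\Lambda(\xi_\Lambda)^{\theta_\Lambda}
\le\prod_\Lambda\big(\E\,\phi_\Lambda(\xi_\Lambda)\big)^{\theta_\Lambda}.
\]
\end{theorem}

\begin{theorem}[Pr\'ekopa--Leindler \cite{Pre73,Gar02}]\label{thm:PL}
Let $\xi\in\R^n$ have a log-concave law, and let $\theta_1,\dots,\theta_m>0$ sum
to one. If $\psi(\sum_j\theta_js_j)\ge\prod_j\phi_j(s_j)^{\theta_j}$ for all
$s_1,\dots,s_m\in\R^n$, then
$\E\,\psi(\xi)\ge\prod_j(\E\,\phi_j(\xi))^{\theta_j}$.
\end{theorem}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the maximum norm, and distances and diameters in
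Euclidean spaces refer to it. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the
$\ell^1$ and Euclidean norms, and $\|x\|_Q^2=x^TQx$. For $\delta>0$, the map
$\Pi$ rounds each coordinate to a nearest point of $\delta\Z$, so that
$\|\Pi x-x\|\le\delta/2$.

For a graph $G$ on $\{1,\dots,N\}$, we write $i\sim j$ for adjacency and
$B(i,t)$ for the ball of radius $t$ around $i$. A nondecreasing function $\beta$
is a \emph{growth bound} for $G$ if $|B(i,t)|\le\beta(t)$ for all $i,t$. It is
\emph{subexponential} if $t^{-1}\log\beta(t)\to0$. A class of graphs has
subexponential growth if its members share such a bound. Rings and lattices of a
fixed dimension are examples.

\subsection{Interconnected Systems and Joint Safety}
A \emph{network on $G$} consists of subsystems
\[
\Sigma_i:\quad x_i(k+1)=f_i(x_i(k),\nu_i(k),w_i(k))+\varsigma_i(k),
\qquad w_i=\sum_jM_{ij}h_j(x_j).
\]
The state $x_i$ lies in $\R^{n_i}$ with $n_i\le n$. The vectors $\nu_i$ and
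$w_i$ are the external and internal inputs. The maps $f_i,h_i$ are continuous,
and $M_{ij}=0$ unless $j=i$ or $j\sim i$. We abbreviate
\[
F_i(x,\nu_i):=f_i\Big(x_i,\nu_i,\sum_jM_{ij}h_j(x_j)\Big),
\qquad F:=[F_1;\dots;F_N].
\]

We are given nonempty compact input sets $U_i$, a horizon $T\le\infty$, safe
sets $S_i(k)$, and an initial state with $x_i(0)\in S_i(0)$. Omitting the index
$i$ from a set denotes the product over all subsystems. A \emph{policy} $\rho$
chooses $\nu(k)$ as a measurable function of $x(0),\dots,x(k)$ and of a random
seed independent of the noise. Let $\mathcal F_k$ be generated by the seed and
$\varsigma(0),\dots,\varsigma(k-1)$. Define
\[
P_\varepsilon(\rho):=\PP\big\{\dist(x_i(k),S_i(k))\le\varepsilon
\text{ for all $i$ and all }k\le T\big\},
\qquad P^*:=\sup_\rho P_0(\rho),
\]
where the supremum is over all policies with inputs in $U$.

\begin{definition}
A policy is \emph{$r$-local} if it can be implemented as follows. At every time
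step, each subsystem measures its own state, takes part in $r$ rounds of message
exchange with its neighbors in $G$, and chooses its input. Subsystems have local
memory, and their rules may be designed with knowledge of the whole model.
\end{definition}

\begin{assumption}\label{as:convex}
\leavevmode
\begin{enumerate}
\item The vectors $\varsigma_i(k)$ are independent over $i$ and $k$. Their laws
are log-concave and do not depend on $k$.
\item The sets $S_i(k)$ are nonempty, compact and convex. They lie in compact
convex sets $X_i$ for which the one-step reachability relations
\[
\Gamma_i:=\{(z,F_i(z,v)):z\in X,\ v\in U_i\}
\]
are convex.
\item There are constants $R,R',a$ such that $\diam X_i\le R$,
$\diam F_i(X\times U_i)\le R'$, and
\[
\|F_i(z,v)-F_i(z',v)\|\le a\max_{j\sim i}\|z_j-z_j'\|
\]
whenever $v\in U_i$, $z,z'\in X$ and $z_i=z_i'$.
\end{enumerate}
\end{assumption}

The relations $\Gamma_i$ are convex for all linear subsystems with convex input
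sets. They are also convex for the bilinear room model of \cite{LSZ17}; see
Section~\ref{sec:case}. Since the safe sets may vary with time, the
specification can include reaching a convex target at a given deadline.

\section{Storage Functions and Incremental Gain}

The next assumption is incremental passivability with quadratic storage,
together with the compositionality inequality, both from \cite{LSZ17}. The
weights used there are absorbed into the matrices. For linear subsystems,
\eqref{eq:diss} follows from the matrix inequality in
\cite[Assumption~2]{LSZ17}.

\begin{assumption}\label{as:diss}
There are $\kappa\in(0,1)$, $\ell$-Lipschitz feedbacks $L_i$, matrices
$I\preceq\tilde M_i\preceq\chi I$ and symmetric matrices $\bar X_i$ such that,
for all $x_i,x_i',w_i,w_i'$ and all $\omega\in U_i-L_i(X_i)$,
\begin{multline}\label{eq:diss}
\|f_i(x_i,L_i(x_i)+\omega,w_i)-f_i(x_i',L_i(x_i')+\omega,w_i')\|_{\tilde M_i}^2\\
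\le\kappa\|x_i-x_i'\|_{\tilde M_i}^2+
\begin{bmatrix}w_i-w_i'\\h_i(x_i)-h_i(x_i')\end{bmatrix}^T\bar X_i
\begin{bmatrix}w_i-w_i'\\h_i(x_i)-h_i(x_i')\end{bmatrix}.
\end{multline}
Moreover, with $\bar X^{pq}=\mathsf{diag}(\bar X_1^{pq},\dots,\bar X_N^{pq})$
formed from the conformal blocks of the $\bar X_i$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}M\\I\end{bmatrix}^T
\begin{bmatrix}\bar X^{11}&\bar X^{12}\\\bar X^{21}&\bar X^{22}\end{bmatrix}
\begin{bmatrix}M\\I\end{bmatrix}\preceq0.
\end{equation}
\end{assumption}

This assumption controls a sum of squared errors over the network. Joint safety
requires control of the largest error, which we express as follows.

\begin{definition}\label{def:gain}
Fix $\ell$-Lipschitz feedbacks $L_i$ and put $L(x)=[L_1(x_1);\dots;L_N(x_N)]$. A
\emph{closed-loop map} is a map $\Phi(x)=F(x,L(x)+\omega)+s$, where
$\omega\in U-L(X)$ and $s$ is any constant vector. The network has
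\emph{incremental gain} $g$ if, for every $k\ge0$ and all closed-loop maps
$\Phi_0,\dots,\Phi_{k-1}$, the relations
\[
z(0)=x(0)+d(0),\quad x(l+1)=\Phi_l(x(l)),\quad z(l+1)=\Phi_l(z(l))+d(l+1)
\]
for $0\le l<k$ imply $\|x(k)-z(k)\|\le g\max_{l\le k}\|d(l)\|$.
\end{definition}

\begin{lemma}\label{lem:gain}
Under Assumption~\ref{as:diss}, a network on a graph with subexponential growth
bound $\beta$ has incremental gain
$g=\sum_{t\ge0}\sqrt{\chi\,n\,\beta(t)\,\kappa^t}<\infty$.
\end{lemma}

\begin{proof}
Let $\tilde M=\mathsf{diag}(\tilde M_i)$. Summing \eqref{eq:diss} over $i$ and
using \eqref{eq:lmi} gives
$\|\Phi(x)-\Phi(x')\|_{\tilde M}^2\le\kappa\|x-x'\|_{\tilde M}^2$ for every
closed-loop map. Hence $\Psi_l:=\Phi_{k-1}\circ\dots\circ\Phi_l$ is
$\sqrt{\chi\kappa^{k-l}}$-Lipschitz in the Euclidean norm, where $\Psi_k$ is the
identity. By telescoping,
\[
z(k)-x(k)=\sum_{l=0}^k\big[\Psi_l(z(l))-\Psi_l(z(l)-d(l))\big].
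\]
Component $i$ of $\Psi_l$ depends only on the subsystems in $B(i,k-l)$. In that
component of the $l$th term, we may therefore set $d(l)$ to zero outside this
ball. The resulting vector has Euclidean norm at most
$\sqrt{n\beta(k-l)}\,\|d(l)\|$. Summing over $l$ proves the claim.
\end{proof}

\begin{remark}\label{rem:smallgain}
If all closed-loop maps are $\kappa_\infty$-Lipschitz in the maximum norm with
$\kappa_\infty<1$, then $g=1/(1-\kappa_\infty)$ is an incremental gain on any
graph.
\end{remark}

\section{Construction of Finite Markov Decision Processes}

In this section we choose overlapping blocks, attach a finite MDP to each of
them, and prove the first inequality in \eqref{eq:intro}.

\subsection{Covers of the Interconnection Graph}

\begin{definition}
A \emph{$(b,\gamma)$-cover} of $G$ is a family of distinct connected vertex sets
$\Lambda$, called \emph{blocks}, with $|\Lambda|\le b$ and weights
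$\theta_\Lambda>0$ such that
\[
\sum_{\Lambda\ni i}\theta_\Lambda=1\quad\text{for all }i,\qquad
\sum_{\Lambda\supseteq\{i,j\}}\theta_\Lambda\ge1-\gamma\quad\text{for all }i\sim j.
\]
\end{definition}

On a ring with $N>b$ vertices, the $N$ arcs of $b$ consecutive vertices, each
with weight $1/b$, form a $(b,1/b)$-cover.

\begin{lemma}\label{lem:cover}
For every integer $t\ge1$, a graph with growth bound $\beta$ has a
$(b,\gamma)$-cover with $b=\lfloor\beta(t)\rfloor$ and
$\gamma=2t^{-1}\log\beta(t+1)$. For fixed $\beta$ and $t$, it can be computed in
$O(N)$ operations.
\end{lemma}

\begin{proof}
We follow \cite{CKR05}. Choose $s$ uniformly in $\{1,\dots,t\}$ and,
independently, a uniform ordering of the vertices. Assign each $i$ to the first
vertex of $B(i,s)$. Split the resulting classes into connected components, and
let $\theta_\Lambda$ be the probability that $\Lambda$ is one of these
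components. They have at most $\beta(t)$ vertices and partition the graph, so
$\sum_{\Lambda\ni i}\theta_\Lambda=1$.

Adjacent vertices $i,j$ stay together if the first vertex of $B(i,s+1)$ lies in
$B(i,s-1)$. Since $1-u\le\log(1/u)$, they are separated with probability at most
\[
\frac1t\sum_{s=1}^t\log\frac{|B(i,s+1)|}{|B(i,s-1)|}\le\frac{2\log\beta(t+1)}t.
\]
Whether $\Lambda$ is a component depends only on $s$ and on the relative order
of the vertices within distance $t+1$ of $\Lambda$. There are $O(N)$ candidates
$\Lambda$, and each weight is found by a bounded enumeration.
\end{proof}

\subsection{Finite MDPs of Blocks}
Fix a cover and a discretization parameter $\delta>0$. Put
\[
\hat X_i(k):=\{\hat x_i\in\delta\Z^{n_i}:\dist(\hat x_i,S_i(k))\le\delta\},
\qquad\hat X_\Lambda(k):=\prod_{i\in\Lambda}\hat X_i(k).
\]

\begin{definition}\label{def:mdp}
At time $k$, the MDP $\widehat\Sigma_\Lambda$ has the state set
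$\hat X_\Lambda(k)$ and an absorbing failure state. A vector
$\hat m\in\prod_{i\in\Lambda}\delta\Z^{n_i}$ is an \emph{admissible action} at
$\hat x\in\hat X_\Lambda(k)$ if there are $z\in S(k)$ and $(y_i)_{i\in\Lambda}$
such that
\begin{equation}\label{eq:witness}
(z,y_i)\in\Gamma_i,\qquad\|z_i-\hat x_i\|\le\delta,\qquad
\|y_i-\hat m_i\|\le\delta/2\qquad\text{for all }i\in\Lambda.
\end{equation}
We call $(z,y)$ a \emph{witness}. The next state is
$\hat m+\Pi\varsigma_\Lambda$ if this point lies in $\hat X_\Lambda(k+1)$, and
the failure state otherwise.
\end{definition}

Thus an action is the rounded noise-free successor of the block, and the block
may place its neighbors anywhere in their safe sets. Only the coordinates of $z$
in $\Lambda$ and adjacent to $\Lambda$ matter, so \eqref{eq:witness} is a convex
feasibility problem of bounded dimension. Every state in $\hat X_\Lambda(k)$ has
an admissible action. At each time there are at most $(R/\delta+3)^{nb}$ such
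states and $(R'/\delta+2)^{nb}$ actions.

The maximal probabilities of avoiding failure are given by $V_T^\Lambda=1$ on
$\hat X_\Lambda(T)$ and
\begin{equation}\label{eq:bellman}
V_k^\Lambda(\hat x)=\max_{\hat m\text{ admissible}}
\E\,V_{k+1}^\Lambda(\hat m+\Pi\varsigma_\Lambda),\qquad\hat x\in\hat X_\Lambda(k),
\end{equation}
with $V_k^\Lambda=0$ outside $\hat X_\Lambda(k)$. These values are nonincreasing
in $T$. For $T=\infty$ we take their limits, which satisfy \eqref{eq:bellman}
because the maxima and sums are finite. Define
\[
\hat P:=\prod_\Lambda V_0^\Lambda(\Pi x_\Lambda(0))^{\theta_\Lambda}.
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:convex}, $P^*\le\hat P$.
\end{theorem}

\begin{proof}
It suffices to treat finite $T$, since the case $T=\infty$ follows by taking
limits. Fix a policy with inputs in $U$, and set
\[
\hat x(0)=\Pi x(0),\qquad\hat m(k)=\Pi F(x(k),\nu(k)),\qquad
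\hat x(k+1)=\hat m(k)+\Pi\varsigma(k).
\]
Then $\|\hat x(k)-x(k)\|\le\delta$ for all $k$. Let $A_k$ be the event that
$x(l)\in S(l)$ for all $l\le k$. On $A_k$ we have
$\hat x_\Lambda(k)\in\hat X_\Lambda(k)$, and $\hat m_\Lambda(k)$ is admissible
there, with the witness $z=x(k)$, $y_i=F_i(x(k),\nu_i(k))$. Put
\[
Z_k=\one_{A_k}\prod_\Lambda V_k^\Lambda(\hat x_\Lambda(k))^{\theta_\Lambda}.
\]
Theorem~\ref{thm:finner}, applied to $\varsigma(k)$, and \eqref{eq:bellman} give
\[
\E[Z_{k+1}\mid\mathcal F_k]\le\one_{A_k}\prod_\Lambda
\E\big[V_{k+1}^\Lambda(\hat m_\Lambda(k)+\Pi\varsigma_\Lambda(k))
\,\big|\,\mathcal F_k\big]^{\theta_\Lambda}\le Z_k.
\]
Therefore $\PP(A_T)=\E Z_T\le Z_0=\hat P$.
\end{proof}

\section{Compositional Synthesis for Interconnected Systems}

The blocks make optimistic and mutually inconsistent plans. We now show that
their combined value $\hat P$ can nevertheless be attained, up to a margin, by
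the concrete network.

\subsection{Refinement by Splitting the Noise}
Two members of a block are at distance at most $b-1$. Hence at most $\beta(b)$
colors suffice to color the vertices greedily so that the members of each block
have distinct colors. Number the subsystems in order of nondecreasing color. In
the following policy, all ties are broken by fixed rules.

\begin{algo}[the policy $\rho$ with margin $\varepsilon$]\label{alg}
Each block keeps its own abstract state $\hat x^\Lambda(k)\in\hat X_\Lambda(k)$,
starting from $\Pi x_\Lambda(0)$. At each time $k<T$:
\begin{enumerate}
\item Each block looks up an action $\hat m^\Lambda$ that attains the maximum in
\eqref{eq:bellman} at $\hat x^\Lambda(k)$, and a witness $(z^\Lambda,y^\Lambda)$
for it.

\item Each subsystem $i$ forms the averages
\[
z^{(i)}=\sum_{\Lambda\ni i}\theta_\Lambda z^\Lambda,\qquad
\bar z_i(k)=z^{(i)}_i,\qquad
\bar y_i=\sum_{\Lambda\ni i}\theta_\Lambda y_i^\Lambda.
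\]
It chooses $\bar\nu_i(k)\in U_i$ with $F_i(z^{(i)},\bar\nu_i(k))=\bar y_i$. This
is possible because $\Gamma_i$ is convex.

\item If $\|x_i(k)-\bar z_i(k)\|\le\varepsilon$, subsystem $i$ applies
\[
\nu_i(k)=\bar\nu_i(k)+L_i(x_i(k))-L_i(\bar z_i(k)).
\]
Otherwise it applies $\bar\nu_i(k)$. After measuring $x_i(k+1)$, it recovers
$\varsigma_i(k)=x_i(k+1)-F_i(x(k),\nu_i(k))$.

\item For $i=1,\dots,N$ in turn, subsystem $i$ updates its coordinate in every
block $\Lambda\ni i$. For $q\in\delta\Z^{n_i}$, let
\[
\phi_i^\Lambda(q)=\E'\,V_{k+1}^\Lambda(\xi),\qquad
\xi_j=\begin{cases}
\hat x_j^\Lambda(k+1),&j<i,\\
\hat m_i^\Lambda+q,&j=i,\\
\hat m_j^\Lambda+\Pi\varsigma_j',&j>i,
\end{cases}\qquad(j\in\Lambda),
\]
where $\E'$ averages only over an independent copy $\varsigma'$ of the noise.
Subsystem $i$ maximizes
$\prod_{\Lambda\ni i}\phi_i^\Lambda(q^\Lambda)^{\theta_\Lambda}$ over the
finitely many tuples $(q^\Lambda)_{\Lambda\ni i}$ satisfying
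\begin{equation}\label{eq:split}
\hat m_i^\Lambda+q^\Lambda\in\hat X_i(k+1)\ \text{ for all }\Lambda\ni i,\qquad
\Big\|\sum_{\Lambda\ni i}\theta_\Lambda q^\Lambda-\varsigma_i(k)\Big\|\le\frac\delta2,
\end{equation}
and sets $\hat x_i^\Lambda(k+1)=\hat m_i^\Lambda+q^\Lambda$. If no tuple
satisfies \eqref{eq:split}, we say that a \emph{miss} occurs, and the
$\hat x_i^\Lambda(k+1)$ are set to a fixed point of $\hat X_i(k+1)$.
\end{enumerate}
\end{algo}

The next theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Consider a network that satisfies Assumption~\ref{as:convex} and has incremental
gain $g$ with $\ell$-Lipschitz feedbacks. Suppose that its graph has growth
bound $\beta$ and a $(b,\gamma)$-cover. Let $T\le\infty$, $\delta>0$ and
\begin{equation}\label{eq:eps}
\varepsilon\ge g\,(2\delta+\gamma aR).
\end{equation}
Then the policy $\rho$ of Algorithm~\ref{alg} satisfies
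\[
P^*\le\hat P\le P_\varepsilon(\rho).
\]
It is $r$-local for some $r\le b\beta(b)$, and
$\dist(\nu_i(k),U_i)\le\ell\varepsilon$ for all $i,k$. In particular, its inputs
lie in $U$ when $L=0$.
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm:upper}, and the bound on the inputs is
immediate from item~(3) of the algorithm. We show that no miss occurs with
probability at least $\hat P$, and that the network stays within the margin as
long as no miss occurs.

\smallskip\noindent\emph{Step 1: the probability of avoiding misses.}
Fix $k<T$. For $0\le i\le N$, let $H_i^\Lambda=\E'\,V_{k+1}^\Lambda(\xi)$, where
now $\xi_j=\hat x_j^\Lambda(k+1)$ for $j\le i$ and
$\xi_j=\hat m_j^\Lambda+\Pi\varsigma_j'$ for $j>i$. By the choice of
$\hat m^\Lambda$,
\[
H_0^\Lambda=V_k^\Lambda(\hat x^\Lambda(k)),\qquad
H_N^\Lambda=V_{k+1}^\Lambda(\hat x^\Lambda(k+1)).
\]
If $i\notin\Lambda$, then $H_i^\Lambda=H_{i-1}^\Lambda$. If $i\in\Lambda$, then
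$H_{i-1}^\Lambda=\E'\phi_i^\Lambda(\Pi\varsigma_i')$, and
$H_i^\Lambda=\phi_i^\Lambda(q^\Lambda)$ unless subsystem $i$ misses.

Let $\mathcal F_{k,i}$ be generated by $\mathcal F_k$ and
$\varsigma_1(k),\dots,\varsigma_i(k)$. The functions $\phi_i^\Lambda$ are
determined by $\mathcal F_{k,i-1}$, and $\varsigma_i(k)$ is independent of
$\mathcal F_{k,i-1}$. Let $\psi(s)$ be the maximum computed in item~(4) when
$\varsigma_i(k)=s$, with $\psi(s)=0$ in case of a miss. It is a maximum of
finitely many multiples of indicators of cubes, and hence Borel. For arbitrary
vectors $s^\Lambda\in\R^{n_i}$,
\[
\psi\Big(\sum_{\Lambda\ni i}\theta_\Lambda s^\Lambda\Big)
\ge\prod_{\Lambda\ni i}\phi_i^\Lambda(\Pi s^\Lambda)^{\theta_\Lambda}.
\]
Indeed, if the right side is positive, then $q^\Lambda=\Pi s^\Lambda$ satisfies
the first condition in \eqref{eq:split}. It satisfies the second because the
weights sum to one and $\|\Pi s^\Lambda-s^\Lambda\|\le\delta/2$.
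Theorem~\ref{thm:PL} now gives
\begin{equation}\label{eq:onestep}
\E[\psi(\varsigma_i(k))\mid\mathcal F_{k,i-1}]
\ge\prod_{\Lambda\ni i}(H_{i-1}^\Lambda)^{\theta_\Lambda}.
\end{equation}

Let $C_{k,i}$ be the event that no miss occurs in the first $k$ transitions, nor
at subsystems $1,\dots,i$ in the transition from $k$ to $k+1$. Put
$Y_{k,i}=\one_{C_{k,i}}\prod_\Lambda(H_i^\Lambda)^{\theta_\Lambda}$. Then
\[
Y_{k,i}=\one_{C_{k,i-1}}\,\psi(\varsigma_i(k))
\prod_{\Lambda\not\ni i}(H_{i-1}^\Lambda)^{\theta_\Lambda},
\]
so \eqref{eq:onestep} yields $\E Y_{k,i}\ge\E Y_{k,i-1}$. Write $C_k$ for the
event of no miss in the first $k$ transitions. Running through $i=1,\dots,N$
shows that the expectation of
\[
\one_{C_k}\prod_\Lambda V_k^\Lambda(\hat x^\Lambda(k))^{\theta_\Lambda}
\]
is nondecreasing in $k$. It equals $\hat P$ at $k=0$, and $V_k^\Lambda\le1$.
Thus $\PP(C_k)\ge\hat P$ for every finite $k\le T$. The events $C_k$ decrease,
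so with probability at least $\hat P$ there is no miss at all.

\smallskip\noindent\emph{Step 2: the averages almost follow the dynamics.}
If $T$ is finite, define $\bar z(T)$ as in item~(2), using any points
$z^\Lambda\in S(T)$ with $\|z_i^\Lambda-\hat x_i^\Lambda(T)\|\le\delta$ for
$i\in\Lambda$. By convexity, $\bar z(k)\in S(k)$ for all $k\le T$. Also,
$d(0):=\bar z(0)-x(0)$ has norm at most $3\delta/2$.

Fix $k<T$. For $j\sim i$, the blocks that contain both $i$ and $j$ cancel in
\[
z_j^{(i)}-\bar z_j(k)
=\sum_{\Lambda\ni i,\ \Lambda\not\ni j}\theta_\Lambda z_j^\Lambda
-\sum_{\Lambda\ni j,\ \Lambda\not\ni i}\theta_\Lambda z_j^\Lambda.
\]
Both sums have total weight
$1-\sum_{\Lambda\supseteq\{i,j\}}\theta_\Lambda\le\gamma$, and all their points
lie in $X_j$. Hence $\|z_j^{(i)}-\bar z_j(k)\|\le\gamma R$. Since
$z_i^{(i)}=\bar z_i(k)$, Assumption~\ref{as:convex}(3) gives
\[
\|\bar y_i-F_i(\bar z(k),\bar\nu_i(k))\|\le\gamma aR.
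\]
Suppose that this transition has no miss. The point $\bar z_i(k+1)$ is within
$\delta$ of
$\sum_{\Lambda\ni i}\theta_\Lambda(\hat m_i^\Lambda+q^\Lambda)$. By
\eqref{eq:witness} and \eqref{eq:split}, this sum is within $\delta$ of
$\bar y_i+\varsigma_i(k)$. Consequently
\begin{equation}\label{eq:pseudo}
\bar z(k+1)=F(\bar z(k),\bar\nu(k))+\varsigma(k)+d(k+1),\qquad
\|d(k+1)\|\le2\delta+\gamma aR.
\end{equation}

\smallskip\noindent\emph{Step 3: the network tracks the averages.}
Fix an outcome without misses, and consider the closed-loop maps
\[
\Phi_k(x)=F\big(x,L(x)+\bar\nu(k)-L(\bar z(k))\big)+\varsigma(k).
\]
Equation \eqref{eq:pseudo} reads $\bar z(k+1)=\Phi_k(\bar z(k))+d(k+1)$. Assume
that $\|x(l)-\bar z(l)\|\le\varepsilon$ for all $l<k$. Then item~(3) gives
$x(l+1)=\Phi_l(x(l))$ for these $l$. Definition~\ref{def:gain} and
\eqref{eq:eps} imply $\|x(k)-\bar z(k)\|\le\varepsilon$. By induction this holds
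for all $k\le T$. Since $\bar z(k)\in S(k)$, Step~1 gives
$P_\varepsilon(\rho)\ge\hat P$.

\smallskip\noindent\emph{Step 4: locality.}
Each subsystem stores the tables and abstract states of the blocks that contain
it. Initializing them takes $b-1$ rounds. Items (1)--(3) then need one round, in
which neighbors exchange their states. In item~(4), subsystem $i$ needs only the
choices of earlier subsystems that share a block with it. All subsystems of one
color can therefore act simultaneously, and then send their choices through
their blocks in $b-1$ rounds. The total is at most
$1+(b-1)\beta(b)\le b\beta(b)$ rounds per time step.
\end{proof}

To state the cost, we count each of the following as one \emph{local operation}:
an arithmetic operation, comparison or real power; the evaluation of the
probability that $\varsigma_i$ lies in a cube; the solution of a feasibility
problem \eqref{eq:witness}; and the recovery of an input from a point of
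$\Gamma_i$. For linear subsystems with polytopic sets, the last two are linear
programs of bounded dimension.

\begin{corollary}\label{cor:linear}
Fix a subexponential function $\beta$, constants $n,R,R',a,\ell,\chi,\kappa$,
and $\varepsilon>0$. There are $r$ and $C$ with the following property. Every
network that has growth bound $\beta$ and satisfies
Assumptions~\ref{as:convex} and~\ref{as:diss} with these constants admits, for
every $T\le\infty$, an $r$-local policy $\rho$ such that
\[
P_\varepsilon(\rho)\ge P^*\qquad\text{and}\qquad
\dist(\nu_i(k),U_i)\le\ell\varepsilon\ \text{ for all }i,k.
\]
For $1\le T<\infty$, the policy and a number
$\hat P\in[P^*,P_\varepsilon(\rho)]$ are computed in $CNT$ local operations.
Running the policy takes $C$ local operations per subsystem and time step.
\end{corollary}

\begin{proof}
Take $g$ from Lemma~\ref{lem:gain} and $\delta=\varepsilon/(4g)$. By
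Lemma~\ref{lem:cover}, there is a cover with $\gamma aR\le\varepsilon/(2g)$
whose block size $b$ depends only on the fixed data. Apply
Theorem~\ref{thm:main}. Each vertex lies in at most $2^{\beta(b)}$ blocks, and
each block has boundedly many states and actions per time step. Thus one step of
\eqref{eq:bellman} has bounded cost per block, and one step of
Algorithm~\ref{alg} has bounded cost per subsystem.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also applies to some graphs of exponential growth. Every
planar graph of degree at most $\Delta$ has a random vertex set that contains
each vertex with probability at most $\gamma/2$, and whose removal leaves
components of size at most some $b(\gamma,\Delta)$ \cite{RWZ19,Ele19}. Taking
these components and the removed single vertices as blocks gives a
$(b,\gamma)$-cover. Under Assumption~\ref{as:convex} and the condition of
Remark~\ref{rem:smallgain}, the radius is therefore independent of $N$ and $T$
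on these graphs too.
\end{remark}

\subsection{Removing the Margin for Gaussian Noise}
To meet the original specification, we apply the construction to smaller safe
sets. We need to know that shrinking all $NT$ sets at once changes $\log P^*$ by
a small \emph{relative} amount.

\begin{assumption}\label{as:gauss}
The horizon is finite and $\varsigma_i(k)\sim\mathcal N(0,\sigma^2I)$ with
$\sigma>0$. For $k\ge1$, the set $S_i(k)$ contains a cube of radius $r_0>0$
around a point $o_i(k)$. There are constants $D,a_1$ such that, for all
$x,y\in X$ and $v\in U$,
\[
\|y-F(x,v)\|\le D,\qquad\|F(x,v)-F(y,v)\|_1\le a_1\|x-y\|_1.
\]
\end{assumption}

For $t\ge0$ and $k\ge1$, let $S_i^t(k)=o_i(k)+e^{-t}(S_i(k)-o_i(k))$. Let
$P_t^*$ be the optimum for these sets, with $S(0)$ unchanged, and put
\[
c:=n+nR(D+2R)(2+a_1)\sigma^{-2}.
\]

\begin{lemma}\label{lem:shrink}
Under Assumptions~\ref{as:convex} and~\ref{as:gauss}, the function
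$J(t)=-\log P_t^*$ satisfies $J(t)\le e^{16ct}J(0)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We condition an optimal trajectory on safety, and bound its probability of
coming near a boundary by relative entropy. Fix $t$, and let $\varphi$ be the
density of $\varsigma(k)$. By dynamic programming \cite{APLS08},
$P_t^*=W_0(x(0))$, where $W_T=1$ and
\[
W_k(x)=\max_{v\in U}\int_{S^t(k+1)}\varphi(y-F(x,v))\,W_{k+1}(y)\,dy>0,
\qquad x\in X.
\]
By continuity and compactness, there is a Borel maximizer $v_k(x)$. For
$x,x',y\in X$,
\[
|\log\varphi(y-F(x,v))-\log\varphi(y-F(x',v))|\le Da_1\sigma^{-2}\|x-x'\|_1.
\]
Hence $\log W_k$ is $Da_1\sigma^{-2}$-Lipschitz on $X$ for $\|\cdot\|_1$.

Let $Q$ be the law of the optimal trajectory conditioned on safety. It is a
Markov law with transition densities
\[
q(y)=\one_{S^t(k+1)}(y)\,p(y)\frac{W_{k+1}(y)}{W_k(x)},\qquad
p(y)=\varphi\big(y-F(x,v_k(x))\big).
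\]
We use $p,q$ also for the measures, and $p_i,q_i$ for their marginals on
subsystem $i$; they all depend on $k$ and $x$. Since $p$ is a product measure,
relative entropy is superadditive:
\[
\sum_i\KL(q_i\|p_i)\le\KL(q\|p)=\int\log W_{k+1}\,dq-\log W_k(x).
\]
Taking $x=x(k)$ and summing over time gives
\begin{equation}\label{eq:entropy}
\E_Q\sum_{k<T}\sum_i\KL(q_i\|p_i)\le J(t).
\end{equation}

Fix $k,x,i$. Write $Y=S_i^t(k+1)$ and $K=\KL(q_i\|p_i)$. Let $\tau_s$ be the
homothety with center $o_i(k+1)$ and ratio $e^{-s}$, and let
$E_s=Y\setminus\tau_sY$. We claim that
\begin{equation}\label{eq:shell}
q_i(E_s)\le16\,c\,s\,K\qquad\text{for }s=\frac1{cm},\quad m=1,2,\dots
\end{equation}
On the product set $S^t(k+1)$, the function $\log q$ is
$D(1+a_1)\sigma^{-2}$-Lipschitz for $\|\cdot\|_1$. Integrating out the other
subsystems shows that $\log q_i$ has the same property on $Y$. For $u\ge0$, the
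map $\tau_u$ sends $Y$ into itself, moves points by at most $unR$ in
$\|\cdot\|_1$, and has Jacobian at least $e^{-nu}$. Therefore
$q_i(\tau_uE)\ge e^{-cu}q_i(E)$ for Borel sets $E\subseteq Y$. The shell
$E_{1/c}$ is the disjoint union of the sets $\tau_{js}E_s$, $0\le j<m$, so
\begin{equation}\label{eq:thin}
q_i(E_s)\le\frac em\,q_i(E_{1/c})=e\,c\,s\,q_i(E_{1/c}).
\end{equation}

The map $\tau_{-1/c}$ sends $E_{1/c}$ into the complement $Y^c$. It has Jacobian
at least one and moves points of $Y$ by at most $2R/c\le2R$ in the maximum norm.
It therefore changes the logarithm of the Gaussian density $p_i$ by at most
$\sigma^{-2}(D+2R)\,2nR/c\le1$. Since $q_i$ is supported on $Y$,
\[
p_i(E_{1/c})\le e\,p_i(Y^c)\le-e\log p_i(Y)\le eK.
\]
The entropy inequality $\int\phi\,dq_i\le K+\log\int e^\phi dp_i$, applied to
the indicator of $E_{1/c}$, now gives
\[
q_i(E_{1/c})\le K+(e-1)p_i(E_{1/c})\le(1+e(e-1))K.
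\]
Together with \eqref{eq:thin} and $e(1+e(e-1))<16$, this proves
\eqref{eq:shell}.

By \eqref{eq:entropy}, \eqref{eq:shell} and a union bound under $Q$, the
conditioned trajectory leaves some set $S_i^{t+s}(k)$ with probability at most
$16csJ(t)$. Hence $P_{t+s}^*\ge P_t^*(1-16csJ(t))$ for $s=1/(cm)$, and
\[
\liminf_{s\downarrow0}\frac{J(t+s)-J(t)}s\le16cJ(t).
\]
The function $J$ is continuous. Indeed, $P_t^*>0$, and under any policy each
$x_i(k)$, $k\ge1$, has a density bounded by that of its noise at the origin.
Thus $|P_t^*-P_{t'}^*|$ is at most a constant times the total change in volume
of the safe sets. It follows that $e^{-16ct}J(t)$ is continuous with nonpositive
lower right Dini derivative, and so is nonincreasing.
\end{proof}

\begin{theorem}\label{thm:gauss}
Consider a network with subexponential growth bound $\beta$ that satisfies
Assumptions~\ref{as:convex}, \ref{as:diss} and~\ref{as:gauss} with $L=0$. For
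every $\eta\in(0,1]$, one can compute in $CNT$ local operations a number
$\hat P$ and an $r$-local policy $\rho$, with inputs in $U$, such that
\begin{equation}\label{eq:gauss}
(P^*)^{1+\eta}\le\hat P\le P_0(\rho)\le P^*.
\end{equation}
In particular,
\[
1-P_0(\rho)\le(1+\eta)(1-P^*)\qquad\text{and}\qquad P^*-P_0(\rho)\le\eta.
\]
The constants $r,C$ depend on $\eta$, $\sigma$, $\beta$ and the constants in the
assumptions, but not on $N$ or $T$. On rings, one can take
$C=(2\zeta)^{O(\zeta)}$ with $\zeta=(1+\sigma^{-2})/\eta$.
\end{theorem}

\begin{proof}
Let $t=\log(1+\eta)/(16c)$ and $\varepsilon=(1-e^{-t})r_0$. By convexity, every
point within $\varepsilon$ of $S_i^t(k)$ lies in $S_i(k)$. Apply
Corollary~\ref{cor:linear} to the sets $S_i^t(k)$. For the original sets, this
gives $P_t^*\le\hat P\le P_0(\rho)$. The inputs lie in $U$, so
$P_0(\rho)\le P^*$. Lemma~\ref{lem:shrink} gives $P_t^*\ge(P^*)^{1+\eta}$, which
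proves \eqref{eq:gauss}. The two consequences follow from Bernoulli's inequality
$p^{1+\eta}\ge1-(1+\eta)(1-p)$.

On a ring, use the cover by arcs. Since $1/\varepsilon=O(\zeta)$, condition
\eqref{eq:eps} holds with $b=O(\zeta)$ and $1/\delta=O(\zeta)$. Each subsystem
lies in at most $b$ blocks. All tables and all enumerations in
Algorithm~\ref{alg} then have size $(2\zeta)^{O(\zeta)}$.
\end{proof}

\begin{remark}
For fixed $\sigma$, the optimum $P^*$ is exponentially small in $NT$, and
\eqref{eq:gauss} approximates its exponent. Because the safe sets are bounded,
$P^*$ can stay away from zero only if $\sigma^{-2}$ is at least of order
$\log(NT)$. When $\sigma^{-2}=O(\log(NT))$ and $\eta$ is fixed, the cost on a
ring is $(NT)^{O(\log\log(NT))}$.
\end{remark}

\section{Necessity of Subexponential Growth}

Together with Corollary~\ref{cor:linear}, the next theorem identifies the
classes of graphs of bounded degree on which Assumptions~\ref{as:convex}
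and~\ref{as:diss} guarantee that local policies match the centralized optimum up
to any margin. They are exactly the classes of subexponential growth.

\begin{theorem}\label{thm:converse}
Let $\mathcal G$ be a class of finite graphs of degree at most $\Delta$ that
does not have subexponential growth. There are $\kappa\in(0,1)$ and
$\varepsilon_0>0$ with the following property. For every $r$, some graph in
$\mathcal G$ carries a linear network that satisfies
Assumptions~\ref{as:convex} and~\ref{as:diss} with this $\kappa$ and
\[
n=R=2,\qquad R'=2\sqrt\Delta,\qquad a=\sqrt\Delta,\qquad\chi=1,\qquad L=0,
\]
such that $P^*=1$ for every horizon, while the supremum of
$P_{\varepsilon_0}(\rho)$ over all $r$-local policies tends to zero as
$T\to\infty$. This holds even if the local policies may use unbounded inputs.
\end{theorem}

\begin{proof}
The network will average many distant disturbances and inputs along a tree.
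Exponential growth allows it to do so while contracting the Euclidean norm.

Let $\beta(t)$ be the largest size of a ball of radius $t$ in $\mathcal G$. This
function is submultiplicative. By Fekete's lemma, there is $\lambda>1$ with
$\beta(t)\ge\lambda^t$ for all $t$. Put $\kappa=\lambda^{-1/2}$ and
$\varepsilon_0=\sqrt\kappa/4$.

Given $r$, take $t$ large and a graph $G\in\mathcal G$ with a ball
$|B(v,t)|\ge\lambda^t$. Let $Y$ be a maximal set of vertices with pairwise
distances greater than $r$. Let $m(u,h)$ count the points of $Y$ at distance
exactly $h$ from a vertex $u$. Every vertex is within distance $r$ of $Y$, so
some $h\le t+r$ satisfies
\[
\kappa^hm(v,h)\ge\frac{\lambda^{t-(t+r)/2}}{(t+r+1)\beta(r)}>1,
\]
provided that $t$ is large enough. Now choose $(o,h)$ to maximize
$\kappa^hm(o,h)$ in $G$. Call the maximum $\mu>1$, and put $m=m(o,h)$. Then
$m\ge2$ and $h\ge1$.

In a breadth-first tree rooted at $o$, keep only the paths to these $m$ points
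of $Y$, which become the leaves. A vertex $u$ of this tree has height $h_u$ and
$m_u$ leaves below it. These leaves are at distance exactly $h_u$ from $u$, so
$\kappa^{h_u}m_u\le\mu$. Form $\lfloor m/2\rfloor$ disjoint pairs of leaves,
each consisting of a \emph{source} and an \emph{actuator}.

Every vertex $u$ of $G$ has a state $(p_u,s_u)\in\R^2$, initially zero, and the
input set $[-1,1]$. The dynamics are
\begin{align*}
p_u^+&=\sqrt\kappa\,w_u,\quad
w_u=\sum_{u'\text{ child of }u}\sqrt{m_{u'}/m_u}\;p_{u'}
&&\text{at inner vertices},\\
p_u^+&=\sqrt{\kappa/\mu}\;s_u,\quad s_u^+=\varsigma_u&&\text{at sources},\\
p_u^+&=\sqrt{\kappa/\mu}\;\nu_u&&\text{at actuators}.
\end{align*}
Each $\varsigma_u$ is uniform on $[-1,1]$, and all other coordinates are updated
to zero. The internal output is $p_u$. Inequality \eqref{eq:diss} holds with
$\tilde M_u=I$ and $\bar X_u=\mathsf{diag}(\kappa,-\kappa)$. The rows of $M$
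have disjoint supports and Euclidean norm at most one, so $M^TM\preceq I$, which
is \eqref{eq:lmi}. Let $X_u=S_u(k)=[-1,1]^2$, except that
$S_o(k)=\{0\}\times[-1,1]$. The stated values of $a$ and $R'$ follow from the
Cauchy--Schwarz inequality.

For a leaf $u$, let $c_u(k)$ be $s_u(k)$ at a source, $\nu_u(k)$ at an actuator,
and zero at an unpaired leaf. By induction on the height, $p_u(k)=0$ for
$k\le h_u$, and
\[
p_u(k+h_u+1)=\sqrt{\frac{\kappa^{h_u+1}}{\mu\,m_u}}
\sum_{\text{leaves $u'$ below }u}c_{u'}(k),\qquad k\ge0.
\]
Thus $|p_u|\le1$ whenever the inputs lie in $[-1,1]$. At the root,
\[
p_o(k+h+1)=\frac{\sqrt\kappa}m\sum_{\text{leaves }u}c_u(k).
\]
A centralized policy gives each actuator the negative of the current value $s_u$
of its source. Then $p_o\equiv0$, and so $P^*=1$.

Under an $r$-local policy, no actuator learns the current state of a source in
the same time step, since distinct leaves are more than $r$ apart. For $k\ge1$,
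the actuator inputs at time $k$ are therefore $\mathcal F_{k-1}$-measurable. The
sum $\Xi$ of the values $s_u(k)$ over the sources is independent of
$\mathcal F_{k-1}$ and symmetric. Since $\lfloor m/2\rfloor>m/4$, we have
$\pi_0:=\PP\{\Xi>m/4\}>0$. Conditionally on $\mathcal F_{k-1}$, the
$\mathcal F_k$-measurable event $|p_o(k+h+1)|>\varepsilon_0$ thus has
probability at least $\pi_0$. Hence
$P_{\varepsilon_0}(\rho)\le(1-\pi_0)^{T-h-1}$ for $T>h+1$.
\end{proof}

\begin{remark}
Convexity cannot be dropped from Corollary~\ref{cor:linear}, even on paths. Let
$U_i=\{-1,1\}$ and
\[
p_i^+=\nu_i,\qquad q_i^+=(p_i-p_{i-1})/4,\qquad i=1,\dots,N.
\]
Subsystem $1$ also carries $p_0^+=s/2$ and $s^+=\varsigma$, with $\varsigma$
uniform on $[-2,2]$. All states start at zero. Assumption~\ref{as:diss} holds
with $L=0$, $\tilde M_i=I$, $\kappa=1/4$ and
$\bar X_i=\mathsf{diag}(1/8,-1/8)$. Require $|q_1|\le1/4$, $q_i=0$ for $i\ge2$,
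and that all other coordinates lie in $[-2,2]$. Giving every input the sign of
$s$ shows that $P^*=1$. With margin $1/8$, safety still forces
$\nu_1(k)=\dots=\nu_N(k)$ and $|\nu_N(k)-s(k)/2|\le3/2$ for $k\le T-2$. If
$r<N-1$, an $r$-local policy chooses $\nu_N(k)$ independently of $s(k)$, so
$P_{1/8}(\rho)\le(3/4)^{T-2}$.
\end{remark}

\section{Case Study}\label{sec:case}

We evaluate the bounds for the circular building of \cite{LSZ17}, with the
parameters used there for $200$ rooms. The temperatures obey
$x_i(k+1)=F_i(x(k),\nu_i(k))+\varsigma_i(k)$, where
\[
F_i(x,\nu_i)=0.4\,x_i+0.1\,(x_{i-1}+x_{i+1})-0.4+0.5\,\nu_i\,(50-x_i).
\]
Here $U_i=[0,0.6]$, $X_i=S_i(k)=[19,21]$, and the noise is Gaussian. Although
$F_i$ is bilinear, $\Gamma_i$ is the polytope
\[
z\in X,\qquad0\le y_i-0.4\,z_i-0.1\,(z_{i-1}+z_{i+1})+0.4\le0.3\,(50-z_i).
\]
Assumption~\ref{as:convex} therefore holds with $R=2$ and $a=0.2$. With $L=0$,
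the closed-loop maps are $0.6$-Lipschitz in the maximum norm, so $g=2.5$ by
Remark~\ref{rem:smallgain}. For the cover by arcs of $b$ rooms,
\eqref{eq:eps} holds with
\[
\varepsilon=5\delta+1/b.
\]

All arcs have the same MDP, so only one finite MDP has to be solved. Let $V$ be
its value when all rooms start at $20\,^\circ$C. For every $N>b$, every horizon
and every noise level, Theorem~\ref{thm:main} gives
\[
P^*\le V^{N/b}\le P_{5\delta+1/b}(\rho),
\]
and the heater inputs remain in $[0,0.6]$. For example, $b=2$ and $\delta=0.025$
give $\varepsilon=0.625$ with $83^2$ grid states. The choice $b=3$ and
$\delta=0.02$ gives $\varepsilon<0.44$ with $103^3$ grid states. These figures
come from the bounds above, not from simulation. The margins are coarse for such
small blocks, but they tend to zero as $b\to\infty$ and $\delta\to0$, uniformly
in the size of the building. Whether the exponential dependence of the cost on
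$b$ can be avoided remains open.

\end{document}
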